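# Representing stochastically ordered distributions by rounding

Claude

*Autonomous unpublished manuscript*

Priors for stochastically ordered distributions can be built by writing an ordered collection as a mixture of point masses along nondecreasing functions. This article gives a one-paragraph, self-contained proof of Wang and Dunson's representation theorem, for arbitrary real predictor and response sets, real-valued functions and the σ-algebra generated by evaluations. The proof rounds all the distribution functions at one threshold. It streamlines the classical quantile coupling, but falls short of being simpler in substance. The representation is then extended to the Borel sets of the weak topology, and shown to fail for the uniform topology under the continuum hypothesis. If the predictor set contains a nondegenerate interval, every ordered collection has a representation by functions with values in the response set exactly when that set has no Dedekind gap.

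Key Words: Dedekind gap; Integral representation; Monotone coupling; Quantile process; Stochastic ordering.

## 1. Introduction

A response often tends to grow with a predictor, as the severity of an outcome does with dose. One way to model this is to give each subject a random nondecreasing curve. Theorem 1 of Wang and Dunson (2011) says that this entails no loss of generality: every stochastically nondecreasing collection of distributions consists of the marginals of such a curve. Their prior for isotonic density regression rests on this fact. The present article concerns how briefly it can be proved, and under what conditions it holds.

The simplest earlier proof known to us evaluates all the quantile functions at one uniform variable. It appears for two distributions in Lehmann (1959, Chapter 3) and for finite linearly ordered sample spaces in Fill and Machida (2001, Example 1.2). Wang and Dunson use it, following Hoff (2003). Boubel and Juillet (2022) review the resulting quantile process and construct a Markov counterpart. Kamae and Krengel (1978) obtained increasing paths in partially ordered Polish spaces with compact order intervals, and showed that such paths need not exist in general countable partially ordered spaces.

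A related literature decomposes monotone functions into indicators of upper sets. See Choquet (1954) for the extreme points, and Yang and Yang (2025, Proposition 1) for the nested, or layer-cake, decomposition. We apply that decomposition to distribution functions. Monotonicity, measurability and the marginals then follow from one identity, with no separate comparison of quantiles and no appeal to the inverse transform lemma.

This saving is one of presentation. The identity is the standard one behind the inverse transform, and the mixing measure is the classical one. **We have not found a proof that is simpler in substance than the quantile coupling.** What we add is a determination of the theorem's scope. Its original statement leaves the σ-algebra partly unspecified. It also uses real-valued functions, although their values serve as locations of point masses on the response set. We treat both points, with proofs or counterexamples as appropriate.

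Section 2 states the results and Section 3 comments on them. All proofs are in Appendix A, and none uses a result of Wang and Dunson.

## 2. Mixtures of ordered point masses

### 2.1 Representation theorem

Let $\mathcal U$ and $\mathcal X$ be nonempty subsets of $\mathbb R$, not necessarily measurable. A Borel probability measure $P_x$ on $\mathcal U$ is also regarded as a measure on $\mathbb R$, through $E\mapsto P_x(E\cap\mathcal U)$. Write $F_x$ for its cumulative distribution function (CDF). The stochastically nondecreasing collections form the set
$$C_{\mathcal X}=\{(P_x,\ x\in\mathcal X): F_x(a)\ge F_{x'}(a)\text{ for all }x\le x'\text{ and }a\in\mathbb R\}.$$

Let $S_{\mathcal X}$ be the set of nondecreasing functions $s:\mathcal X\to\mathbb R$, and let $\sigma_0$ be the σ-algebra generated by the evaluations $s\mapsto s(x)$. A probability measure $Q$ is a *mixing measure* for $P$ if
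$$P=\int(\delta_{s(x)},\ x\in\mathcal X)\,dQ(s),\tag{2.1}$$
that is, if $s(x)$ has law $P_x$ under $Q$ for every $x$.

**Theorem 1** (Wang and Dunson). *Every $P\in C_{\mathcal X}$ has a mixing measure on $(S_{\mathcal X},\sigma_0)$.*

The idea is to round a CDF up to 1 where it is at least $\omega$, and down to 0 elsewhere. The result is the CDF of a point mass. Rounding preserves order, and averaging over $\omega\in(0,1)$ undoes it. No continuity in $x$ is needed.

### 2.2 Choice of σ-algebra

Wang and Dunson enlarge $\sigma_0$ by a σ-algebra on the collections of point masses, which they do not specify. Their appendix considers both weak and uniform convergence, so there are two natural choices.

Let $\sigma_w$ be the Borel σ-algebra of the coarsest topology on $S_{\mathcal X}$ that makes all the maps
$$g_{H,f}(s)=\int_{\mathcal X}f(s(x))\,dH(x)\tag{2.2}$$
continuous. Here $f$ is bounded and continuous on $\mathbb R$, and $H$ is a Borel probability measure on $\mathcal X$. Let $\sigma_u$ be the Borel σ-algebra of the topology of uniform convergence. Evaluations are continuous in both topologies, so both σ-algebras contain $\sigma_0$.

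**Proposition.** *Every $P\in C_{\mathcal X}$ has a mixing measure on $(S_{\mathcal X},\sigma_w)$.*

The uniform topology leads instead to a question of set theory.

**Theorem 2.** *The following are equivalent.*

- *(a) For all $\mathcal U$ and $\mathcal X$, Theorem 1 holds with $\sigma_0$ replaced by any larger σ-algebra.*
- *(b) For all $\mathcal U$ and $\mathcal X$, Theorem 1 holds with $\sigma_0$ replaced by $\sigma_u$.*
- *(c) Lebesgue measure on $(0,1)$ extends to a countably additive measure on all subsets.*

Banach and Kuratowski (1929) proved that, under the continuum hypothesis, no countably additive probability measure on all subsets of an interval vanishes on every point. So (a) and (b) are false under that hypothesis, and the σ-algebra cannot simply be left arbitrary.

### 2.3 Choice of sample space

For $\delta_{s(x)}$ to be a probability measure on $\mathcal U$, one needs $s(x)\in\mathcal U$. Theorem 1 does not guarantee this for all $x$ at once. For example, take $\mathcal X=\mathbb R$, $\mathcal U=\mathbb R\setminus\{0\}$ and $P_x=N(x,1)$. Every quantile curve passes through 0.

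Let $S_{\mathcal X}(\mathcal U)$ be the set of nondecreasing functions $\mathcal X\to\mathcal U$, with the σ-algebra generated by evaluations. A *gap* of $\mathcal U$ is a partition into nonempty sets $A$ and $B$ such that $A$ lies below $B$, $A$ has no greatest element and $B$ has no least element. Intervals and closed sets have no gaps, whereas $\mathbb R\setminus\{0\}$, $\mathbb Q$ and $\{\pm1/n:n\ge1\}$ do.

**Theorem 3.**

- *(a) If $\mathcal U$ has no gap, every $P\in C_{\mathcal X}$ has a mixing measure on $S_{\mathcal X}(\mathcal U)$.*
- *(b) If $\mathcal U$ has a gap and $\mathcal X$ contains a nondegenerate interval, some $P\in C_{\mathcal X}$ has no mixing measure on $S_{\mathcal X}(\mathcal U)$.*

Part (a) is the same rounding argument, carried out inside $\mathcal U$. Part (b) rules out every other construction as well. It is a linearly ordered instance of the phenomenon found by Kamae and Krengel (1978). We have not compared our example with theirs, and claim no priority for it.

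## 3. Remarks

The normal mixture models of Wang and Dunson have $\mathcal U=\mathbb R$, so gaps do not affect them. Theorem 1 and the Proposition supply the representation for those models. The proof of Theorem 1 stands alone, and the rest of the appendix concerns only the stronger readings of its statement. We have not treated response sets with gaps when $\mathcal X$ contains no nondegenerate interval.

## Appendix A: Proofs

**Proof of Theorem 1:** Let $0<\omega<1$. Since $F_x$ is nondecreasing and right-continuous with limits 0 and 1, the set $\{a:F_x(a)\ge\omega\}$ is a half-line $[s_\omega(x),\infty)$. Thus
$$1\{s_\omega(x)\le a\}=1\{\omega\le F_x(a)\}.\tag{A.1}$$
The right side is nonincreasing in $x$ for every $a$, so $s_\omega\in S_{\mathcal X}$. It is Borel in $\omega$, so a uniform $\omega$ gives $s_\omega$ a law $Q$ on $\sigma_0$. Its integral over $\omega$ is $F_x(a)$, so $s(x)$ has CDF $F_x$ under $Q$. ∎

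**Proof of the Proposition:** It suffices to show that $\omega\mapsto s_\omega$ is measurable for $\sigma_w$. Let $\omega_n\uparrow\omega$. By (A.1), $s_{\omega_n}(x)$ is nondecreasing in $n$, and
$$\sup_n s_{\omega_n}(x)\le a\iff\omega\le F_x(a)\iff s_\omega(x)\le a.$$
Hence $s_{\omega_n}\to s_\omega$ pointwise. By bounded convergence, each map $\omega\mapsto g_{H,f}(s_\omega)$ is left-continuous.

Let $O$ be open and put $W=\{\omega:s_\omega\in O\}$. A basic neighborhood involves finitely many of the maps (2.2). So for each $\omega\in W$ there is an $\epsilon>0$ with $(\omega-\epsilon,\omega]\subset W$. The connected components of $W$ are therefore nondegenerate intervals. There are at most countably many, so $W$ is Borel. ∎

The two counterexamples share the following observation.

**Lemma 1.** *Suppose $(0,1)\subset\mathcal X$. Let $Q$ be a probability measure on a set of nondecreasing functions, with all evaluations measurable. Let $J$ be an open or closed upper half-line with $Q\{s(x)\in J\}=x$ for $0<x<1$. Then*
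$$\tau(s)=\inf\big(\{x\in(0,1):s(x)\in J\}\cup\{1\}\big)$$
*is measurable and uniformly distributed on $(0,1)$.*

**Proof of Lemma 1:** For $0<t\le1$, the event $\{\tau<t\}$ is the union of the nested events $\{s(q)\in J\}$ over rational $q\in(0,t)$. Its probability is therefore $t$. ∎

**Proof of Theorem 2:** Assume (c). The image of the extended measure under $\omega\mapsto s_\omega$ is a mixing measure defined on all subsets of $S_{\mathcal X}$, which gives (a). Clearly (a) implies (b).

Assume (b). Take $\mathcal U=\mathbb R$, $\mathcal X=(0,1)$ and $P_x=(1-x)\delta_0+x\delta_1$, and let $Q$ be a mixing measure on $\sigma_u$. The set
$$K=\{s\in S_{\mathcal X}:s(q)\in\{0,1\}\text{ for all rational }q\in(0,1)\}$$
is uniformly closed, and $Q(K)=1$. Apply Lemma 1 with $J=(0,\infty)$. If two members of $K$ have different values of $\tau$, they differ by 1 at any rational strictly between those values. Hence $\tau$ is locally constant on $K$, and $K\cap\tau^{-1}(E)$ is closed for every $E\subset(0,1)$. The measure $E\mapsto Q(K\cap\tau^{-1}(E))$ is the extension required in (c). ∎

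**Proof of Theorem 3(a):** Fix $x$ and $\omega\in(0,1)$, and put
$$B=\{u\in\mathcal U:F_x(u)\ge\omega\},\qquad A=\mathcal U\setminus B.$$
Then $A$ lies below $B$. Also $B$ is nonempty, because $\sup_{u\in\mathcal U}F_x(u)=1$.

Suppose $B$ has no least element. Choose $b_n\in B$ decreasing to $\inf B$, which may be $-\infty$. The sets $\mathcal U\cap(-\infty,b_n]$ decrease to $A$, so $P_x(A)\ge\omega$ and $A$ is nonempty. A greatest element $a$ of $A$ would satisfy $F_x(a)=P_x(A)\ge\omega$ and so belong to $B$. Thus $(A,B)$ is a gap, contrary to assumption.

We may therefore define $s_\omega(x)=\min B$, and (A.1) holds for all $a\in\mathcal U$. For $x\le x'$, taking $a=s_\omega(x')$ gives $s_\omega(x)\le s_\omega(x')$.

The sets $\mathcal U\cap(-\infty,a]$ with $a\in\mathcal U$ are closed under finite intersections. They generate the Borel sets of $\mathcal U$, since $\mathcal U\cap(-\infty,c]$ is a countable, possibly empty, union of them for every real $c$. Measurability and the marginals now follow from (A.1), as in Theorem 1. ∎

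**Proof of Theorem 3(b):** After an increasing affine change of $x$, assume $(0,1)\subset\mathcal X$. Let $(A,B)$ be a gap. Choose $a_1<a_2<\cdots$ in $A$ tending to $\sup A$, and $b_1>b_2>\cdots$ in $B$ tending to $\inf B$. Every $u\in\mathcal U$ satisfies $u\le a_n$ or $u\ge b_n$ for some $n$.

For $0<x<1$, let $d_k(x)$ be its binary digits, chosen so that
$$[x]_n:=2^{-n}\lfloor2^nx\rfloor=\sum_{k\le n}2^{-k}d_k(x).$$
Define
$$P_x=\sum_{k=1}^\infty2^{-k}\big\{(1-d_k(x))\,\delta_{a_k}+d_k(x)\,\delta_{b_k}\big\}.$$
Put $P_x=\delta_{a_1}$ for $x\le0$ and $P_x=\delta_{b_1}$ for $x\ge1$. For $0<x<1$, summing the masses gives
$$P_x[b_n,\infty)=[x]_n,\qquad P_x(B)=x,\qquad P_x(a_n,\infty)=[x]_n+2^{-n}.\tag{A.2}$$
All three quantities are nondecreasing in $x$. Any upper half-line contains none of the points $a_k,b_k$, all of them, or the same ones as a set in (A.2). Since these points all lie in $[a_1,b_1]$, we have $P\in C_{\mathcal X}$.

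Suppose $Q$ is a mixing measure on $S_{\mathcal X}(\mathcal U)$. Let $q<r$ be rationals in $(0,1)$ with $[q]_n=[r]_n$. By (A.2), the nested events $\{s(q)>a_n\}\subset\{s(r)>a_n\}$ have equal probability. So do $\{s(q)\ge b_n\}\subset\{s(r)\ge b_n\}$. Therefore
$$Q\{s(q)\le a_n<s(r)\}=Q\{s(q)<b_n\le s(r)\}=0.\tag{A.3}$$
There are countably many such null events. By Lemma 1 with $J=\bigcup_n[b_n,\infty)$, we can choose $s$ outside all of them so that $t=\tau(s)$ is irrational.

Since $s(t)\in\mathcal U$, there is an $n$ with $s(t)\le a_n$ or $s(t)\ge b_n$. Since $t$ is irrational, there are rationals $q<t<r$ in $(0,1)$ with $[q]_n=[r]_n$. By the definition of $\tau$, we have $s(q)\in A$ and $s(r)\in B$. If $s(t)\le a_n$, then $s(q)\le a_n<s(r)$. If $s(t)\ge b_n$, then $s(q)<b_n\le s(r)$. Either way, $s$ lies in one of the events in (A.3), a contradiction. ∎
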